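# Constant-Factor Truthful Data Auctions for Submodular Buyers with One Private Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Esmaeili, Albert and Xu auction data for Retrieval Augmented Generation to buyers whose value is a private number times a public coverage function. Their mechanism relies on an exactly solvable linear program and is truthful only in expectation. We show that both restrictions can be removed at a constant cost. Suppose each of $m$ buyers has a private multiplier and her own public monotone submodular function on $n$ data points. We give a prior-free, universally truthful mechanism that makes $O(mn^2)$ value queries and obtains at least $1/9$ of the optimal welfare in expectation. The same design gives $1/12$ for any public single-crossing family of submodular valuations. With demand and XOS queries, it gives $1/24$ for multiples of public XOS functions. For multiples of submodular functions, a refinement approaches the ratio $1-1/e$ when each point may be licensed to many buyers, and also under exclusive sale in thick markets. In thick markets no algorithm making polynomially many value queries has a better limiting ratio.

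## 1 Introduction

A platform that uses Retrieval Augmented Generation (RAG) answers questions with the help of a licensed collection of documents. Each new document helps less when similar ones are already available, so the seller of a database faces a combinatorial auction with diminishing returns.

Han et al. [12] model this market with valuations $\theta_i f_i$. The function $f_i$ is a public measure of coverage, and the multiplier $\theta_i$ is private. They solve a linear program, round it, and then *burn* data so that each bidder's expected coverage is exactly $1-1/e$ times her fractional coverage. The monotonicity of the exact optimum thereby passes to the rounded solution. They also observe that the standard algorithms for general submodular functions, greedy and continuous greedy, fail to be monotone.

Many natural measures of retrieval quality, such as log-determinant diversity or coverage with a saturation cap, are submodular but are not coverage functions. If a submodular valuation is entirely private, truthful mechanisms with polynomially many value queries lose a polynomial factor [6, 9]. This leaves the question of what makes a constant ratio possible in [12]: the coverage structure, or the fact that only one number is private. We show that the second property suffices. Our results are listed below, with proofs in the appendices.

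1. **Scoring Rules:** Section 3 replaces a bidder's valuation by one score per data point. The scores increase with her bid, and they approximate her demand at given reference prices whatever her type is.

2. **A Universally Truthful Constant-Factor Mechanism:** Section 4 learns the reference prices from a random third of the bidders and gives each point to the highest-scoring remaining bidder. For multiples of public submodular functions the ratio is at least $1/9$. It is at least $1/12$ for single-crossing submodular families, where the private parameter need not be a multiplier. For multiples of public XOS functions, with demand and XOS queries, it is at least $1/24$.

3. **Approaching $1-1/e$:** For multiples of public submodular functions, Section 5 obtains the ratio $1-1/e-O(\varepsilon)$ in two cases. In the first, each point may be sold to $\tilde\Omega(\varepsilon^{-4})$ bidders. In the second, sale is exclusive, and some optimal lottery gives each point to each bidder with probability $\tilde O(\varepsilon^{5})$. Neither threshold depends on $m$ or $n$.

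All ratios hold in expectation over the mechanism's coins, while truthfulness holds for every outcome of the coins. We do not obtain $1-1/e$ for arbitrary exclusive instances, and we do not give a deterministic mechanism.

### 1.1 Additional Discussion on Related Work

**Partially public valuations.** Goel, Karande and Wang [11] studied valuations $\theta_i f$ with one public function shared by all bidders. They obtained a logarithmic ratio in polynomial time and asked for a constant. Huang, Wang and Zhou [13] gave a nearly lossless reduction for symmetric problems of this kind. Both arguments permute bundles among bidders, so they do not apply to bidder-specific functions. Convex relaxations give $1-1/e$, with truthfulness in expectation, for coverage functions and some related classes [8, 12]. To our knowledge, no constant ratio with value queries was known for general bidder-specific submodular functions, even with truthfulness in expectation.

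**Combinatorial auctions.** For fully private XOS valuations with demand queries, the best universally truthful ratio we know is $\Omega(1/\log\log n)$, due to Rubinstein and Singla [19] and improving on [2]. Our constant for XOS bidders uses the assumption that only a multiplier is private. The complexity of single-crossing domains was studied by Babaioff, Dobzinski and Ron [3], with multi-unit auctions as the main example.

**Techniques we build on.** Our price updates follow the bidder-by-bidder greedy algorithm of Dobzinski, Nisan and Schapira [7]. Dütting et al. [10] run that algorithm on a sample to generate prices for the real bidders. Their single-sample algorithm is the closest precedent for Section 4, but it is not truthful. Revealing a bidder's sampling coin only after her choice is determined is a standard device; see Korula and Pál [15]. For a fixed multiplier and a target set, Lemma 3.3 is essentially the guarantee of ROI-Greedy [14], an algorithm also used in procurement auctions [5]. The doubled prices in Lemma 3.4 come from [4, 18]. Our contribution is to arrange these tools so that a bidder's dataset only grows with her bid, together with the pricing rule and analysis of Section 5.

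## 2 Model and Problem Statement

The seller has a database $\mathcal{DB}$ of $n$ points, and there are $m$ bidders. An allocation gives bidder $i$ a dataset $D_i$. Each point may belong to at most $B$ datasets. Sale is exclusive ($B=1$) unless stated otherwise. We write $f(j\mid S)=f(S\cup\{j\})-f(S)$, $p(S)=\sum_{j\in S}p_j$ and $x^+=\max\{x,0\}$.

**Value Functions:** Bidder $i$ of type $\theta_i$ has value $v_i(D;\theta_i)$. All set functions are monotone and vanish on $\emptyset$. We consider three domains.

- **(M) Submodular with a multiplier.** Here $v_i(D;\theta)=\theta f_i(D)$, where $\theta\ge0$ and $f_i$ is submodular and given by a value oracle. This contains the model of [12].
- **(SC) Single-crossing submodular.** Types lie in $\Lambda=\{1,\dots,|\Lambda|\}$. Each $v_i(\cdot\,;\theta)$ is submodular and given by a value oracle, and every marginal $v_i(j\mid S;\theta)$ is nondecreasing in $\theta$. One example is a private cap, $\min\{f_i(D),\theta\}$. Another is coverage whose point weights are arbitrary public nondecreasing functions of $\theta$.
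- **(X) XOS with a multiplier.** Here $v_i(D;\theta)=\theta f_i(D)$, where $f_i$ is a maximum of nonnegative additive functions. A demand query returns a set maximizing $f_i(S)-p(S)$. An XOS query on $S$ returns $a\ge0$ with $a(S)=f_i(S)$ and $a(D)\le f_i(D)$ for all $D$. Nonzero types are at least $1$, the smallest unit of money.

**Public and Private Parameters:** The seller can query the oracles for every type. Only $\theta_i$ is private, and there is no prior on it.

**Bidding Setting and Objectives:** Bidder $i$ reports $b_i$, and her utility is her value minus her payment. Let $\mathcal W^*$ be the maximum of $\sum_i v_i(D_i;\theta_i)$ over allocations. A mechanism is *universally truthful* if, for every outcome of its coins and all bids of the others, reporting $\theta_i$ maximizes bidder $i$'s utility and makes it nonnegative. It has *ratio* $\rho$ if its expected welfare under truthful bids is at least $\rho\mathcal W^*$ on every instance.

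## 3 Scoring Rules: Monotonicity and Approximation

In this section we fix one bidder and drop her index. We want an additive description of her valuation that suits a given vector $p\in\mathbb R^n_{\ge0}$ of reference prices. These prices guide the allocation and are never charged.

**Definition 3.1.** An *$(\alpha,\lambda,\gamma)$-scoring rule* maps a type $\theta$ and a vector $p$ to scores $\sigma(\theta;p)\in\mathbb R^n_{\ge0}$ such that:

- **(S1)** each $\sigma_j(\theta;p)$ is nondecreasing in $\theta$;
- **(S2)** $\sum_{j\in D}\sigma_j(\theta;p)\le\gamma\, v(D;\theta)$ for every dataset $D$;
- **(S3)** $\sum_j(\sigma_j(\theta;p)-p_j)^+\ge\alpha\, v(O;\theta)-\lambda\, p(O)$ for every dataset $O$.

The additive function supporting a demanded set would satisfy (S2) and (S3). However, demand queries are NP-hard already for the coverage functions of [12], and demanded sets need not grow with $\theta$. In domain (M), the greedy order avoids both problems because it does not depend on the multiplier.

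**Algorithm 1 (Greedy Weights).** *Input:* $f$ and $p$.

1. Set $S=\emptyset$.
2. While $S\ne\mathcal{DB}$, choose $j\notin S$ maximizing $f(j\mid S)/p_j$, set $a_j=f(j\mid S)$, and add $j$ to $S$. The ratio is $+\infty$ when $p_j=0$, and ties are broken by index.
3. Return $a$.

We state the guarantee against fractional benchmarks, which Section 5 will need.

**Definition 3.2.** A pair $(V,q)$ with $V\ge0$ and $q\in\mathbb R^n_{\ge0}$ is a *target* for $f$ if
$$V\le f(S)+\sum_{j\notin S}q_j f(j\mid S)\qquad\text{for all }S\subseteq\mathcal{DB}.$$

For submodular $f$, the pair $(f(O),\mathbf 1_O)$ is a target for every $O$.

**Lemma 3.3.** *Let $f$ be submodular, let $a$ be the output of Algorithm 1, and let $(V,q)$ be a target for $f$. For all $\theta,\lambda\ge0$,*
$$\sum_j(\theta a_j-p_j)^+\ \ge\ (1-e^{-\lambda})\,\theta V-\lambda\sum_j p_jq_j .$$
*Consequently, $\sigma(\theta;p)=\theta a$ is a $(1-e^{-\lambda},\lambda,1)$-scoring rule in domain (M) for every $\lambda\ge0$.*

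In domain (SC), we order the points by the lowest type at which their marginal value reaches twice their price.

**Lemma 3.4.** *Domain (SC) has a $(\frac12,1,1)$-scoring rule computable in time polynomial in $n$ and $\log|\Lambda|$.*

In domain (X), we take the coordinatewise maximum of supporting functions at geometrically spaced multipliers.

**Lemma 3.5.** *Domain (X) has a $(\frac12,1,2)$-scoring rule computable with $O(\log(2+\theta))$ demand and XOS queries.*

## 4 Incentive Compatible Welfare Maximization

We use a stronger form of monotonicity than [12].

**Definition 4.1.** A deterministic allocation rule is *nested* if $D_i(b_i,\boldsymbol b_{-i})\subseteq D_i(b_i',\boldsymbol b_{-i})$ whenever $b_i\le b_i'$.

**Lemma 4.2.** *In each of the three domains, a nested rule has payments under which truthful bidding is a dominant strategy and gives nonnegative utility.*

Giving each point to the highest score is nested provided that no potential winner can influence the reference prices. We therefore divide the bidders into *setters*, who determine prices, and *contestants*, who receive data.

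**Algorithm 2 (Score Auction).** *Input:* bids $\boldsymbol b$ and a scoring rule for each bidder.

1. Independently make each bidder a setter with probability $1/3$ and a contestant otherwise. Set $p=0$.
2. For $i=1,\dots,m$, set $p_i=p$ and compute the scores $\sigma_i=\sigma_i(b_i;p_i)$. If $i$ is a setter, update $p_j\leftarrow\max\{p_j,\sigma_{ij}\}$ for every point $j$.
3. Give each point $j$ to the contestant with the largest $\sigma_{ij}$, breaking ties by index. Setters receive nothing.

Contestants do not see one another's scores, so many of them may favor the same points. The analysis controls this loss using the fact that a bidder's scores are independent of her own role. A constant fraction of all score in excess of current prices is therefore converted into price increases. For the same reason, the first bidder to exceed any given score on a point is a contestant with probability $2/3$.

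**Lemma 4.3.** *With $(\alpha,\lambda,\gamma)$-scoring rules, Algorithm 2 is nested for every choice of roles and has ratio at least $\dfrac{2\alpha}{3\gamma(3+\lambda)}$.*

**Theorem 4.4.** *For exclusive sale there are polynomial-time, universally truthful mechanisms with the following guarantees:*

1. *ratio $\frac{2}{15}(1-e^{-2})>\frac19$ in domain (M), using $O(mn^2)$ value queries;*
2. *ratio $\frac1{12}$ in domain (SC), in time polynomial in $m$, $n$ and $\log|\Lambda|$;*
3. *ratio $\frac1{24}$ in domain (X), using demand and XOS queries.*

## 5 Approaching $1-1/e$: Large Supply and Thick Markets

This section concerns domain (M). Algorithm 2 loses welfare because it discards many bidders and lets a single score determine each price. With a large supply, a small sample suffices and prices can be averaged over several scores.

Fix $\varepsilon\in(0,1/20]$ and a supply $B\ge B_\varepsilon:=\lceil12\varepsilon^{-4}\ln(1/\varepsilon)\rceil$. Set
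$$s=\varepsilon^2,\qquad K=\lfloor(1-\varepsilon)sB\rfloor,\qquad h=\lceil1/\varepsilon\rceil,\qquad T=K-h+1 .$$

**Algorithm 3 (Phased Score Auction).**

1. Give each bidder a uniformly random phase $\pi_i\in[T]$, and make her a setter with probability $s$ and a contestant otherwise. All these choices are independent.
2. For each point $j$, maintain the list $z_j(1)\ge z_j(2)\ge\cdots$ of scores of the setters processed so far, padded with zeros.
3. Process the bidders by phase, and by index within a phase. For bidder $i$, set
$$p_{ij}=\frac1h\sum_{u=\pi_i}^{\pi_i+h-1}z_j(u).$$
Run Algorithm 1 on $(f_i,p_i)$ to get $a_i$, and put $\sigma_{ij}=b_ia_{ij}$. If $i$ is a setter, insert her scores into the lists.
4. Give each point to the $B$ contestants with the largest scores on it, or to all contestants if there are fewer than $B$. Break ties by index.

A price rises when setters score the point highly, and it falls as the averaging window moves down the list. One potential function accounts for both movements and gives the following bound.

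**Proposition 5.1.** *Fix the phases. Suppose $(V_i,q_i)$ is a target for $f_i$ for each $i$, and $\sum_{i:\pi_i=r}q_{ij}\le1/s$ for every point $j$ and phase $r$. Then, in expectation over the roles, Algorithm 3 has welfare at least $(1-3\varepsilon)(1-1/e)\sum_i\theta_iV_i$.*

Random phases spread the optimal owners of each point almost evenly, so a nearly optimal system of targets satisfies this condition.

**Theorem 5.2.** *In domain (M) with supply $B\ge B_\varepsilon$, Algorithm 3 yields a polynomial-time, universally truthful mechanism with ratio $(1-9\varepsilon)(1-1/e)$.*

We now return to exclusive sale. Let $\mathcal W_k^*$ be the largest expected welfare of a lottery over exclusive allocations in which each bidder receives each point with probability at most $1/k$. Call an instance *$k$-thick* if $\mathcal W_k^*=\mathcal W^*$.

For example, suppose the bidders form classes of size at least $k$, where the members of a class share a public function and their types agree within a factor $1+\delta$. Randomly permuting the optimal datasets inside each class shows that $\mathcal W_k^*\ge\mathcal W^*/(1+\delta)$. The mechanism need not know the classes.

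To sell exclusively, we let Algorithm 3 distribute $B_\varepsilon$ lottery tickets per point and then draw one ticket. Using Theorem 5.2 as a black box could lose the factor $1-1/e$ twice, once in the auction and once in the lottery. Fractional targets let us lose it only once.

**Theorem 5.3.** *In domain (M) with exclusive sale, for every $\varepsilon\in(0,1/20]$ there is a universally truthful mechanism, running in time polynomial in $m$, $n$ and $1/\varepsilon$, whose expected welfare is at least*
$$(1-14\varepsilon)(1-1/e)\,\mathcal W_k^*\qquad\text{for every }k\ge B_\varepsilon/\varepsilon .$$

The constant $1-1/e$ in Theorem 5.3 cannot be improved, even without incentive constraints. For fixed $k\ge2$ and $\delta>0$, Mirrokni, Schapira and Vondrák [16] show that the ratio $1-(1-1/k)^k+\delta$ requires exponentially many value queries, even when all $k$ bidders have the same submodular valuation. Such instances are $k$-thick. Whether a polynomial-time truthful mechanism can reach $1-1/e$ on all exclusive instances remains open.

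## References

[1] A. Archer and É. Tardos. Truthful mechanisms for one-parameter agents. FOCS 2001.

[2] S. Assadi, T. Kesselheim, and S. Singla. Improved truthful mechanisms for subadditive combinatorial auctions: Breaking the logarithmic barrier. SODA 2021.

[3] M. Babaioff, S. Dobzinski, and S. Ron. On the computational complexity of mechanism design in single-crossing settings. EC 2023.

[4] L. Cai, C. Thomas, and S. M. Weinberg. Implementation in advised strategies: Welfare guarantees from posted-price mechanisms when demand queries are NP-hard. ITCS 2020.

[5] Y. Deng, A. Karbasi, V. Mirrokni, R. Paes Leme, G. Velegkas, and S. Zuo. Procurement auctions via approximately optimal submodular optimization. arXiv:2411.13513, 2024.

[6] S. Dobzinski. An impossibility result for truthful combinatorial auctions with submodular valuations. STOC 2011.

[7] S. Dobzinski, N. Nisan, and M. Schapira. Approximation algorithms for combinatorial auctions with complement-free bidders. STOC 2005.

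[8] S. Dughmi, T. Roughgarden, and Q. Yan. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. STOC 2011.

[9] S. Dughmi and J. Vondrák. Limitations of randomized mechanisms for combinatorial auctions. FOCS 2011.

[10] P. Dütting, T. Kesselheim, B. Lucier, R. Reiffenhäuser, and S. Singla. Online combinatorial allocations and auctions with few samples. FOCS 2024.

[11] G. Goel, C. Karande, and L. Wang. Single-parameter combinatorial auctions with partially public valuations. arXiv:1007.3539, 2010.

[12] M. Han, S. A. Esmaeili, M. Albert, and H. Xu. Data auctions for retrieval augmented generation. arXiv:2508.16007, 2025.

[13] Z. Huang, L. Wang, and Y. Zhou. Black-box reductions in mechanism design. APPROX 2011.

[14] T. Jin, Y. Yang, R. Yang, J. Shi, K. Huang, and X. Xiao. Unconstrained submodular maximization with modular costs: Tight approximation and application to profit maximization. PVLDB, 2021.

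[15] N. Korula and M. Pál. Algorithms for secretary problems on graphs and hypergraphs. ICALP 2009.

[16] V. Mirrokni, M. Schapira, and J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. EC 2008.

[17] R. B. Myerson. Optimal auction design. Mathematics of Operations Research, 1981.

[18] S. M. Nikolakaki, A. Ene, and E. Terzi. An efficient framework for balancing submodularity and cost. KDD 2021.

[19] A. Rubinstein and S. Singla. Improved combinatorial auctions with and without samples. arXiv:2610.17517, 2026.

## A Useful Facts and Lemmas

The following facts are standard. In both, $f$ is monotone and submodular with $f(\emptyset)=0$.

**Fact A.1.** *Order a set $O$, and let $a_j$ be the marginal value of $j$ given its predecessors. Then $a(D)\le f(D)$ for all $D\subseteq O$, with equality for prefixes. Consequently, if a random subset $O'\subseteq O$ contains each point of $O$ with probability at least $c$, then $\mathbb E f(O')\ge c f(O)$.*

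*Proof.* Expand $f(D)$ as a sum of marginals in the given order. The marginal of $j$ is taken with respect to a subset of its predecessors, so it is at least $a_j$, with equality when $D$ is a prefix. Finally, $\mathbb E f(O')\ge\mathbb E\,a(O')\ge c\,a(O)=cf(O)$. ∎

**Fact A.2.** *If $O$ is a random set and $q_j=\mathbb P(j\in O)$, then $(\mathbb E f(O),q)$ is a target for $f$.*

*Proof.* Take expectations in $f(O)\le f(S\cup O)\le f(S)+\sum_{j\in O\setminus S}f(j\mid S)$. ∎

## B Omitted Proofs of Section 3

### B.1 Proof of Lemma 3.3

Algorithm 1 takes the points of price zero first. After them, the ratios $a_j/p_j$ are nonincreasing, because marginals only decrease as $S$ grows. Hence, for every $t>0$, the set $S_t=\{j:ta_j\ge p_j\}$ is a prefix of the greedy order, and $a(S_t)=f(S_t)$.

If $S_t\ne\mathcal{DB}$, let $j'$ be the next point in the order. Every $j\notin S_t$ has positive price and satisfies
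$$\frac{f(j\mid S_t)}{p_j}\le\frac{a_{j'}}{p_{j'}}<\frac1t .$$
Write $Q=\sum_jp_jq_j$. The target inequality at $S_t$ gives $f(S_t)\ge V-Q/t$, and this also holds when $S_t=\mathcal{DB}$. For $\theta>0$ we obtain
$$\sum_j(\theta a_j-p_j)^+=\int_0^\theta a(S_t)\,dt\ \ge\int_{\theta e^{-\lambda}}^{\theta}\Big(V-\frac Qt\Big)dt=(1-e^{-\lambda})\theta V-\lambda Q .$$
The case $\theta=0$ is immediate.

Taking the target $(f(O),\mathbf 1_O)$ proves (S3). Fact A.1 gives (S2). Property (S1) holds because $a\ge0$ does not depend on $\theta$. ∎

### B.2 Proof of Lemma 3.4

Build an order starting from $S=\emptyset$. Find the smallest $t\in\Lambda$ for which some $j\notin S$ has $v(j\mid S;t)\ge2p_j$. Append the lowest-indexed such $j$, label it $t$, and repeat. If no such $t$ exists, append the remaining points by index and label them $\infty$. Marginals are nondecreasing in $t$, so each step can use binary search. By submodularity, the labels are nondecreasing along the order.

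Let $\sigma_j(\theta;p)$ be the marginal value of $j$ given its predecessors, evaluated at type $\theta$. The order does not depend on $\theta$, so single crossing gives (S1). Fact A.1 gives (S2) with $\gamma=1$.

For (S3), let $S$ be the prefix of points with label at most $\theta$. Each $j\in S$ has $\sigma_j\ge2p_j$ by single crossing. Each $j\notin S$ has $v(j\mid S;\theta)<2p_j$, since otherwise the next label would be at most $\theta$. Therefore, for every $O$,
$$\sum_j(\sigma_j-p_j)^+\ge\tfrac12\sum_{j\in S}\sigma_j=\tfrac12v(S;\theta)\ge\tfrac12\big(v(O;\theta)-2p(O)\big).\qquad∎$$

### B.3 Proof of Lemma 3.5

For $t\in\{1,2,4,\dots\}$, let $S^t$ be the answer to a demand query at prices $p/t$, and let $a^t$ be the answer to an XOS query on $S^t$. Define
$$\sigma_j(\theta;p)=\max\{t\,a^t_j:\ t\in\{1,2,4,\dots\},\ t\le\theta\},$$
where an empty maximum is $0$. Property (S1) is immediate. The admissible values of $t$ sum to at most $2\theta$, so
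$$\sum_{j\in D}\sigma_j\le\sum_{t\le\theta}t\,a^t(D)\le2\theta f(D).$$
This is (S2).

Property (S3) is trivial for $\theta=0$. Otherwise $\theta\ge1$, and the largest admissible $t$ exceeds $\theta/2$. For that $t$ and every $O$,
$$\sum_j(\sigma_j-p_j)^+\ge t f(S^t)-p(S^t)\ge tf(O)-p(O)\ge\tfrac\theta2f(O)-p(O).\qquad∎$$

## C Omitted Proofs of Section 4

### C.1 Proof of Lemma 4.2

Fix the other bids, and let $D(b)$ be the bidder's dataset when she bids $b$.

In domains (M) and (X), the function $x(b)=f(D(b))$ is nondecreasing. Use the standard payment $b\,x(b)-\int_0^bx(z)\,dz$ [1, 17]. Truthful utility is $\int_0^\theta x(z)\,dz\ge0$. Bidding $b$ instead reduces it by $\int_b^\theta(x(z)-x(b))\,dz\ge0$.

In domain (SC), set $D(0)=\emptyset$ and $\Delta_t(\theta)=v(D(t);\theta)-v(D(t-1);\theta)$. By nestedness, $\Delta_t(\theta)$ is a sum of marginals, so it is nondecreasing in $\theta$. Charge $\sum_{t\le b}\Delta_t(t)$. Type $\theta$ then has utility
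$$\sum_{t\le b}\big(\Delta_t(\theta)-\Delta_t(t)\big).$$
The terms with $t\le\theta$ are nonnegative and the others are nonpositive. Thus $b=\theta$ is optimal and gives nonnegative utility. ∎

### C.2 Proof of Lemma 4.3

Fix the roles. A setter always receives $\emptyset$. A contestant's bid affects no reference price, and hence no other bidder's scores. By (S1), raising it can only raise her own scores. The rule is therefore nested.

Now assume truthful bids. Let $P_j$ be the final price of point $j$, and let $Y_j$ be the largest contestant score on $j$, or $0$ if there are no contestants. Put $U_{ij}=(\sigma_{ij}-p_{ij})^+$. The vectors $p_i$ and $\sigma_i$ depend only on the roles of bidders $1,\dots,i-1$.

*Prices are large.* A setter $i$ raises the price of $j$ by exactly $U_{ij}$, so $P_j=\sum_{i\text{ setter}}U_{ij}$. Since $U_{ij}$ is independent of bidder $i$'s role,
$$\mathbb E\sum_iU_{ij}=3\,\mathbb EP_j .$$
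Let $(O_1,\dots,O_m)$ be an optimal allocation. Its datasets are disjoint and $p_{ij}\le P_j$, so (S3) gives
$$\sum_{i,j}U_{ij}\ge\alpha\mathcal W^*-\lambda\sum_jP_j .$$
Taking expectations, we get $(3+\lambda)\sum_j\mathbb EP_j\ge\alpha\mathcal W^*$.

*Contestants recover most of the prices.* Fix $j$ and $\tau\ge0$. Let $A_i$ be the event that $i$ is the first bidder with $\sigma_{ij}>\tau$. These events are disjoint, and $A_i$ is independent of bidder $i$'s role. If $P_j>\tau$, then some $A_i$ occurs. Hence
$$\mathbb P(Y_j>\tau)\ge\sum_i\tfrac23\,\mathbb P(A_i)\ge\tfrac23\,\mathbb P(P_j>\tau).$$
Integrating over $\tau$ gives $\mathbb EY_j\ge\frac23\mathbb EP_j$.

By (S2), the welfare is at least $\frac1\gamma\sum_jY_j$. Combining these bounds proves the lemma. ∎

### C.3 Proof of Theorem 4.4

Apply Lemmas 4.2 and 4.3 to the rules of Lemma 3.3 (with $\lambda=2$), Lemma 3.4 and Lemma 3.5. This gives truthfulness and the three ratios.

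It remains to compute the payments. As a contestant's bid increases, her dataset changes at most $n$ times. A point enters when her score overtakes the best competing score, which does not depend on her bid.

- In domain (M), each threshold is the competing score divided by $a_{ij}$. If $a_{ij}=0$, the allocation of $j$ does not depend on her bid.
- In domain (SC), each threshold is found by binary search over $\Lambda$.
- In domain (X), the relevant thresholds are powers of two not exceeding her bid, and XOS queries supply values.

Each payment then needs $O(n)$ further values. Algorithm 1 uses $O(n^2)$ queries per bidder, which gives the query bound in part 1. ∎

## D Omitted Proofs of Section 5

Algorithm 3 is nested for every choice of phases and roles, by the argument in C.2. Payments are computed as in C.3, using the $B$-th largest competing score. In the welfare bounds below, bids are truthful.

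### D.1 Proof of Proposition 5.1

The phases are fixed, so each bidder's prices and scores depend only on the roles of bidders processed before her. We use the following notation.

- $U_{ij}=(\sigma_{ij}-p_{ij})^+$.
- $Z_j$ is the sum of the $K$ largest entries in the final list of point $j$.
- $Y_j$ is the sum of the $B$ largest contestant scores on $j$, padded with zeros.
- $\bar p_{jr}$ is the value of $\frac1h\sum_{u=r}^{r+h-1}z_j(u)$ at the end of phase $r$.

Insertions only increase order statistics, so $p_{ij}\le\bar p_{j\pi_i}$.

**Claim 1.** *For every choice of roles,*
$$\sum_{i\text{ setter}}U_{ij}+\sum_{r=1}^T\bar p_{jr}\le(1+1/h)Z_j .$$

*Proof.* Drop the index $j$, and write $z^*$ for the final list. Let $F(u)=z(1)+\dots+z(u)$ for the current list. During phase $r$, use the potential
$$\Psi=\frac1h\sum_{u=r}^{r+h-1}F(u).$$
It starts at $0$. It ends at most $Z$, because $T+h-1=K$.

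Inserting a score $\sigma$ increases $F(u)$ by $(\sigma-z(u))^+$. By convexity of $x\mapsto x^+$, setter $i$ therefore increases $\Psi$ by at least $U_i$.

Passing from phase $r$ to phase $r+1$ increases $\Psi$ by
$$\frac1h\sum_{u=r+1}^{r+h}z(u)\ \ge\ \bar p_r-\frac{z(r)}h\ \ge\ \bar p_r-\frac{z^*(r)}h .$$
Summing all increments gives
$$\sum_{i\text{ setter}}U_i+\sum_{r<T}\bar p_r\le Z+\frac1h\sum_{r<T}z^*(r).$$
Adding $\bar p_T=\frac1h\sum_{u=T}^Kz^*(u)$ proves the claim. ∎

**Claim 2.** $\mathbb EY_j\ge\dfrac{1-2\varepsilon}{s}\,\mathbb EZ_j$.

*Proof.* Fix $\tau\ge0$, and call bidder $i$ *high* if $\sigma_{ij}>\tau$. Let $N_{\rm set}$ and $N_{\rm con}$ be the numbers of high setters and high contestants. Then
$$Z_j=\int_0^\infty\min\{K,N_{\rm set}\}\,d\tau,\qquad Y_j=\int_0^\infty\min\{B,N_{\rm con}\}\,d\tau .$$

Call a high bidder *early* if fewer than $K$ high setters precede her. Let $\nu$ be the number of early bidders. Whether a bidder is early is independent of her own role. The number of early setters is $\min\{K,N_{\rm set}\}$, so
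$$\mathbb E\min\{K,N_{\rm set}\}=s\,\mathbb E\nu .$$
Similarly, the number $N'$ of early contestants has expectation $(1-s)\mathbb E\nu$. Since $N'\le N_{\rm con}$ and $N'\le\nu$,
$$\min\{B,N_{\rm con}\}\ge N'-(\nu-B)^+ .$$

To bound the last term, generate the roles from two independent infinite sequences of independent coins, each coin showing "setter" with probability $s$. A high bidder reads the next coin of the first sequence, and any other bidder reads the next coin of the second. This gives the correct distribution, because being high is determined before the role is drawn.

The event $\nu\ge1$ depends only on the second sequence. The event $\nu>u$ requires both $\nu\ge1$ and fewer than $K$ setters among the first $u$ coins of the first sequence. For $u\ge B$ we have $K\le(1-\varepsilon)su$, so the Chernoff bound gives
$$\mathbb P(\nu>u)\le\mathbb P(\nu\ge1)\,e^{-\varepsilon^2su/2}\le\mathbb E\nu\cdot e^{-\varepsilon^4u/2}.$$
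Summing over $u\ge B$ and using $B\ge B_\varepsilon$,
$$\mathbb E(\nu-B)^+\le4\varepsilon^{-4}e^{-\varepsilon^4B/2}\,\mathbb E\nu\le4\varepsilon^2\,\mathbb E\nu\le\varepsilon\,\mathbb E\nu .$$
Thus $\mathbb E\min\{B,N_{\rm con}\}\ge(1-s-\varepsilon)\mathbb E\nu\ge(1-2\varepsilon)\mathbb E\nu$. Integrating over $\tau$ proves the claim. ∎

Now apply Lemma 3.3 with $\lambda=1$ to every bidder. The condition on the $q_{ij}$ gives, for every choice of roles,
$$(1-1/e)\sum_i\theta_iV_i\le\sum_j\Big(\sum_iU_{ij}+\frac1s\sum_r\bar p_{jr}\Big).$$
As in C.2, $\mathbb E\sum_iU_{ij}=\frac1s\mathbb E\sum_{i\text{ setter}}U_{ij}$. By Claims 1 and 2, the expectation of the right side is at most
$$\frac{1+\varepsilon}{s}\sum_j\mathbb EZ_j\le\frac{1+\varepsilon}{1-2\varepsilon}\sum_j\mathbb EY_j .$$
By Fact A.1 the welfare is at least $\sum_jY_j$. The proposition follows from $(1-2\varepsilon)/(1+\varepsilon)\ge1-3\varepsilon$. ∎

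### D.2 Proof of Theorem 5.2

**Lemma D.1.** *Let $x_{ij}\in[0,1]$ satisfy $\sum_ix_{ij}\le B$ for every $j$. There are numbers $c_{ij}\in[0,1]$, depending on the phases, such that $\sum_{i:\pi_i=r}c_{ij}x_{ij}\le1/s$ for all $j,r$, and $\mathbb Ec_{ij}\ge1-6\varepsilon$ for all $i,j$.*

*Proof.* Put $M_{jr}=\sum_{i:\pi_i=r}x_{ij}$ and $c_{ij}=1/\max\{1,sM_{j\pi_i}\}$. The first property is immediate, and $1-c_{ij}\le(sM_{j\pi_i}-1)^+$.

Condition on $\pi_i$. Then $M_{j\pi_i}\le1+X$, where $X$ is the contribution of the other bidders. It is a sum of independent variables in $[0,1]$, with mean $\mu\le B/T$ and variance at most $\mu$. Since $\varepsilon sB\ge12/\varepsilon$,
$$T\ge(1-\varepsilon)sB-1/\varepsilon-1\ge(1-2\varepsilon)sB .$$
Hence $s\mu\le1+4\varepsilon\le2$, and
$$\mathbb E[1-c_{ij}]\le s+(s\mu-1)^++s\,\mathbb E|X-\mu|\le\varepsilon^2+4\varepsilon+\sqrt2\,\varepsilon\le6\varepsilon .\qquad∎$$

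Let $(O_1,\dots,O_m)$ be optimal for supply $B$, and apply Lemma D.1 with $x_{ij}=\mathbf 1[j\in O_i]$. Given the phases, form $O_i'$ by keeping each $j\in O_i$ independently with probability $c_{ij}$. Set
$$V_i=\mathbb E[f_i(O_i')\mid\text{phases}],\qquad q_{ij}=c_{ij}x_{ij}.$$
By Fact A.2 these are targets, and they satisfy the condition of Proposition 5.1. By Fact A.1, $\mathbb EV_i\ge(1-6\varepsilon)f_i(O_i)$. Averaging the proposition over the phases gives expected welfare at least
$$(1-3\varepsilon)(1-6\varepsilon)(1-1/e)\mathcal W^*\ge(1-9\varepsilon)(1-1/e)\mathcal W^*.\qquad∎$$

### D.3 Proof of Theorem 5.3

**The mechanism.** Let $B=B_\varepsilon$ and $\eta=\varepsilon/(nB)$. Let $R$ contain each point independently with probability $1/B$, and define $g_i(S)=\mathbb Ef_i(S\cap R)$. Draw $N=\lceil\eta^{-2}\ln(2mn2^n/\varepsilon)\rceil$ independent copies $R_1,\dots,R_N$ of $R$, and set
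$$\hat g_i(S)=\frac1N\sum_{u=1}^Nf_i(S\cap R_u).$$
Both $g_i$ and $\hat g_i$ are monotone and submodular, and $\hat g_i$ can be evaluated with $N$ queries.

Run Algorithm 3 with supply $B$ on the functions $\hat g_i$, and regard its output $D_i$ as a set of tickets. For each point, draw an independent uniformly random priority order of the bidders. Give the point to its highest-priority ticket holder.

**Truthfulness.** Fix all coins. If a contestant holds a ticket for $j$, the other holders are the best $B-1$ other contestants, or all of them if there are fewer. Raising her bid keeps her ticket and leaves this set unchanged. So she keeps every point she had won, and the rule is nested. Lemma 4.2 applies, with payments computed from $f_i$ at the ticket thresholds.

**Accuracy of the sample.** For $j\notin S$, the quantity $\hat g_i(j\mid S)$ is an average of $N$ independent variables in $[0,f_i(\{j\})]$ with mean $g_i(j\mid S)$. By Hoeffding's inequality and a union bound, with probability at least $1-\varepsilon$,
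$$|\hat g_i(j\mid S)-g_i(j\mid S)|\le\eta f_i(\{j\})\qquad\text{for all }i,\ S,\ j\notin S.\tag{1}$$
Fix a sample satisfying (1). For $j\in S$ we have $f_i(\{j\})=Bg_i(\{j\})\le Bg_i(S)$. Summing (1) along an ordering of $S$ therefore gives
$$|\hat g_i(S)-g_i(S)|\le\varepsilon g_i(S).\tag{2}$$

**Claim 3.** *Let $O$ be a random set with $y_j=\mathbb P(j\in O)\le\varepsilon/B$ for all $j$, and let $\Phi=\mathbb Ef_i(O)$. Then $((1-3\varepsilon)\Phi,\,By)$ is a target for $\hat g_i$.*

*Proof.* Drop the index $i$ and fix $S$. Apply Fact A.2 at the set $S\cap R$ and average over $R$:
$$\Phi\le g(S)+\sum_jy_j\,\mathbb Ef(j\mid S\cap R).$$
For $j\notin S$, we have $\mathbb Ef(j\mid S\cap R)=Bg(j\mid S)$. For $j\in S$, it is at most $\mathbb Ef(j\mid(S\setminus\{j\})\cap R)=Bg(j\mid S\setminus\{j\})$. Submodularity gives $\sum_{j\in S}g(j\mid S\setminus\{j\})\le g(S)$, and $By_j\le\varepsilon$. Hence
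$$\Phi\le(1+\varepsilon)g(S)+\sum_{j\notin S}By_j\,g(j\mid S).$$

By (1), replacing $g$ with $\hat g$ in the sum changes it by at most
$$B\eta\sum_jy_jf(\{j\})=B\eta\,\mathbb E\sum_{j\in O}f(\{j\})\le B\eta n\Phi=\varepsilon\Phi .$$
Together with (2), this gives
$$(1-\varepsilon)\Phi\le\frac{1+\varepsilon}{1-\varepsilon}\Big(\hat g(S)+\sum_{j\notin S}By_j\,\hat g(j\mid S)\Big).$$
The claim follows from $(1-\varepsilon)^2/(1+\varepsilon)\ge1-3\varepsilon$. ∎

**Welfare.** Let $(O_1,\dots,O_m)$ be a lottery attaining $\mathcal W_k^*$, independent of the mechanism. Put $x_{ij}=B\,\mathbb P(j\in O_i)$. Then $x_{ij}\le B/k\le\varepsilon$ and $\sum_ix_{ij}\le B$.

Take $c_{ij}$ from Lemma D.1, and form $O_i'$ by keeping each $j\in O_i$ independently with probability $c_{ij}$. Given the phases, Claim 3 shows that
$$V_i=(1-3\varepsilon)\,\mathbb E[f_i(O_i')\mid\text{phases}],\qquad q_{ij}=c_{ij}x_{ij}$$
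are targets for the functions $\hat g_i$. They satisfy the condition of Proposition 5.1. Applying Fact A.1 conditionally on $O_i$ gives $\mathbb Ef_i(O_i')\ge(1-6\varepsilon)\mathbb Ef_i(O_i)$. Therefore
$$\mathbb E\sum_i\theta_i\hat g_i(D_i)\ge(1-3\varepsilon)^2(1-6\varepsilon)(1-1/e)\mathcal W_k^* .$$

Each of bidder $i$'s tickets wins with probability at least $1/B$, independently across points. Given $D_i$, her expected value is thus at least $\theta_ig_i(D_i)$, which is at least $(1-\varepsilon)\theta_i\hat g_i(D_i)$ by (2). Finally, (1) holds with probability at least $1-\varepsilon$, and
$$(1-\varepsilon)^2(1-3\varepsilon)^2(1-6\varepsilon)\ge1-14\varepsilon .\qquad∎$$

## E Revenue Maximization through Virtual Welfare

As in [12], the welfare guarantees transfer to revenue by Myerson's reduction.

**Corollary E.1.** *In domain (M), suppose the types are independent, with known positive densities on bounded intervals starting at $0$. Then the mechanisms of Theorem 4.4(1) and Theorem 5.2, run on ironed virtual values, are universally truthful and achieve the same ratios for expected revenue. The benchmark is the best Bayesian incentive compatible and interim individually rational mechanism for the same supply.*

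*Proof.* Let $\bar\varphi_i$ be bidder $i$'s ironed virtual value, a nondecreasing function. By [17], the revenue of any benchmark mechanism is at most $\mathbb E\sum_i\bar\varphi_i(\theta_i)f_i(D_i)$. Equality holds if the allocation depends on types only through the $\bar\varphi_i$ and type $0$ pays nothing.

Run the allocation rule on the bids $\bar\varphi_i(\theta_i)^+$, and withhold the dataset of every bidder with $\bar\varphi_i(\theta_i)\le0$. The rule remains nested, and with the payments of Lemma 4.2 it meets the conditions for equality. Its expected revenue is therefore $\mathbb E\sum_i\bar\varphi_i(\theta_i)^+f_i(D_i)$. Applying the welfare guarantee at each profile of virtual values proves the corollary. ∎
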